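# BOUND CONSTRAINED LEAST SQUARES IN Õ(√k + √κ_k) PARALLEL ROUNDS BY SUBSPACE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel method is given for least squares problems with bounds on the variables. Suppose that the Hessian is positive definite, and let κ_k be a known bound on its condition number after the k largest eigenvalues are discarded. The method reaches any prescribed accuracy in √k + √κ_k rounds, up to logarithmic factors. A round consists of one product with the Hessian, independent scalar subproblems, and linear algebra of order k, all in exact real arithmetic. The bound is the sum of the interior point and accelerated gradient terms, whereas nesting these methods gives their product. The iteration is deterministic, and follows a short randomized set-up which succeeds with probability at least 9/10. For sign constrained problems of any rank, an objective error ε²‖A‖_F²R² is reached in Õ(ε^{-1/2}) rounds, where R bounds the norm of a solution. The exponent 1/2 is also obtained for the average hinge loss, where ball acceleration gives 2/3.

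*Key words:* Subspace search method, Nonnegative least squares, Tail condition number, Parallel complexity.

## 1. Introduction

We study the least squares problem

$$\text{Min } r(x)=\tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad x\in\Omega=\Omega_1\times\cdots\times\Omega_n, \tag{1.1}$$

where $A\in R^{m\times n}$, $b\in R^m$, and each $\Omega_i$ is a closed interval with nonempty interior. The intervals $[0,\infty)$ and $R$ give the class treated by Wei [1]. Problem (1.1) is a case of

$$\text{Min } \tfrac12x^THx-q^Tx\quad\text{s.t.}\quad x\in\Omega. \tag{1.2}$$

Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $H$. Given a lower bound $0<\lambda\le\lambda_n$, put $\kappa_k=\lambda_{k+1}/\lambda$. The notation $\tilde O$ omits powers of logarithms of the dimension, the condition number and the relative accuracy.

Such problems occur in data fitting [2], classification and linear programming. Wei [1] solves them by independent subproblems and a damped step, and gives no rate. He observes that the method slows down like steepest descent, and proposes to add a second order term. This raises a quantitative question. How many parallel rounds can a small second order term save if the subproblems are to remain independent?

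Accelerated gradient methods take $\tilde O(\sqrt{\kappa_0})$ steps [3, 4]. Interior point methods take $\tilde O(\sqrt n)$ Newton steps [6]. Lee and Sidford [7] reduced this to $\tilde O(\sqrt{\text{rank}})$ for linear programs, and Vladu [8] reduced it to $\tilde O(n^{1/3})$ for sign constraints when $H$ is an M-matrix. For logistic and related losses, ball acceleration [13] lowers the exponent in the dimension-free bound from $1$ to $2/3$.

Without constraints, a few large eigenvalues do little harm [9, 10]. With constraints, they can be put into a metric of the form "diagonal plus rank $k$" [11, 12], which leaves $\tilde O(\sqrt{\kappa_k})$ accelerated steps. But each step is then a coupled quadratic program. Even if it is solved at the rate of [7], the total is the product $\sqrt k\cdot\sqrt{\kappa_k}$.

In this paper the product is replaced by a sum. For any $k$, given $\lambda$ and a bound on $\kappa_k$, problem (1.2) is solved with probability at least 9/10 in

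$$\tilde O(\sqrt k+\sqrt{\kappa_k}) \tag{1.3}$$

rounds, as defined in section 2. The best choice of $k$ gives $\tilde O(\sqrt h)$, where $h$ is the least integer with $\lambda_{h+1}\le h\lambda$ (and $\lambda_j=0$ for $j>n$). In particular, the fourth root of $\operatorname{tr}(H)/\lambda$ always suffices. For example, let $\lambda_j/\lambda=1+\kappa/j$ and $n\ge\kappa$. Then $\sqrt{\kappa_0}$, $\sqrt n$ and $\sqrt{k\kappa_k}$ for $k\ge1$ are all at least of order $\kappa^{1/2}$, while (1.3) gives $\kappa^{1/4}$. To our knowledge, (1.3) is new. It concerns parallel rounds, and no improvement of the total arithmetic work is claimed.

Several ingredients are known. The outer iteration is that of Chambolle and Pock [4], in the metric of He and Yuan [5]. Its subproblem is smoothed by a Gaussian variational approximation, whose convexity is treated in [14]. This plays the role of the barriers in [7, 17]. Stability of Hessians under Gaussian smoothing was used in [15]. The new point is that the cost of updating the smoothed subproblem is bounded by a quantity which the outer iteration dissipates. These costs telescope, so an average outer step needs only polylogarithmically many rounds.

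Section 2 derives the algorithm and section 3 proves its convergence rate. Section 4 adds the set-up and gives applications.

## 2. Derivation of the Algorithm

In this section and the next, assume that the objective has been divided by $\lambda$ and that a splitting

$$H=I+VV^T+H_0,\qquad V\in R^{n\times k},\qquad 0\preceq H_0\preceq K^2I,\qquad k,K\ge1, \tag{2.1}$$

is given. Let $x^*$ be the solution of (1.2).

A *round of width $k$* consists of at most one product of $H$ with a vector, $O(k^2)$ operations for each variable independently, the summation of $O(k^2)$ numbers over the variables, and a bounded number of products, inversions and factorizations of matrices of order $k$. Arithmetic is exact. Square roots, exponentials, logarithms and the normal distribution function $\Phi$ count as operations. If the columns of $A$ are divided into blocks as in [1], the blocks exchange only one $m$-vector and $O(k^2)$ numbers per round.

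Put $\gamma=1/(2K+1)$ and $U=\sqrt\gamma\,V$, with rows $u_i^T$. The method of [4] takes the form

$$p^t=\gamma(2Kx^t+q-g^t),\qquad g^{t+1}=\gamma\big(2Kg^t+H_0(2x^{t+1}-x^t)\big), \tag{2.2}$$

where $x^{t+1}$ minimizes $\|x-p^t\|^2+\|U^Tx\|^2$ on $\Omega$.

Let $\Pi$ be the projection onto $\Omega$, and let $\Psi(z)=\frac12\|z\|^2-\frac12\|z-\Pi z\|^2$. Then $\Psi$ is convex and $\nabla\Psi=\Pi$. The minimizer just mentioned is $\Pi(p^t-Uy)$, where $y\in R^k$ minimizes $\frac12\|y\|^2+\Psi(p^t-Uy)$. Thus the variables separate once a search in $R^k$ has been made.

We replace the point $y$ by a Gaussian distribution $\pi$, the law of $Y=y+B\xi$, where $\xi$ is standard normal in $R^k$ and $B$ is nonsingular. Let

$$Z=p-UY,\qquad F(p,y,B)=\mathbb E\big[\tfrac12\|Y\|^2+\Psi(Z)\big].$$

For data $(p,\beta)$ with $\beta>0$, the search problem is

$$(P)\qquad \min_{y,B}\ F(p,y,B)-\beta^2\ln|\det B|.$$

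The objective depends only on $\pi$. With any $\pi$ we associate

$$x=\mathbb E\,\Pi Z,\qquad W=\operatorname{diag}\big(\Pr(Z_i\in\Omega_i)\big),\qquad M=I+U^TWU. \tag{2.3}$$

The matrix $M$ is our second order term. The numbers $x_i,W_i$ come from independent scalar subproblems, since $Z_i$ is normal with mean $z_i=p_i-u_i^Ty$ and standard deviation $\sigma_i=\|B^Tu_i\|$. For $\Omega_i=[0,\infty)$ and $u_i\ne0$,

$$W_i=\Phi(z_i/\sigma_i),\qquad x_i=z_iW_i+\sigma_i\Phi'(z_i/\sigma_i).$$

Other intervals have similar formulas.

Fix $\pi=(y,B)$. Every nondegenerate Gaussian $\pi'$ can be written uniquely as $(y+B\eta,BE)$ with $E$ symmetric positive definite. We call $(\eta,E)$ its coordinates in the *frame* of $\pi$. Coordinates are measured in the Euclidean and Frobenius norms, and we put

$$d(\pi,\pi')=\big(\|\eta\|^2+\|E-I\|_F^2\big)^{1/2}.$$

This number does not depend on the factor $B$ chosen for $\pi$. In this frame, $(P)$ is the minimization of

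$$f_\pi(\eta,E)=\beta^{-2}F(p,y+B\eta,BE)-\ln\det E.$$

The function $f_\pi$ is strictly convex and has compact level sets. So $(P)$ has a unique solution $\hat\pi$.

Gaussian integration by parts gives $\nabla_BF=\mathbb E[(Y-U^T\Pi Z)\xi^T]=MB$. Also $\nabla_yF=y-U^Tx$. Hence a gradient of $f_\pi$ costs $O(1)$ rounds, and

$$\nabla f_\pi(0,I)=\big(\beta^{-2}B^T(y-U^Tx),\ \ \beta^{-2}B^TMB-I\big). \tag{2.4}$$

In particular, the solution of $(P)$ satisfies

$$y=U^Tx,\qquad MB=\beta^2B^{-T},\qquad \|B\|\le\beta,\qquad \|B^{-1}\|\le(1+\|U\|)/\beta. \tag{2.5}$$

Let $\varepsilon>0$ be the required accuracy. Let $x^0$ and $\omega>0$ satisfy $[x_i^0-\omega,x_i^0+\omega]\subset\Omega_i$ for all $i$. Put $q^0=Hx^0$ and

$$L=10+2\ln\Big(k+K+\|V\|_F+\frac{\omega+\|q-q^0\|}{\min(\omega,\varepsilon)}\Big),$$

$$\rho=\frac{c_1}L,\qquad\theta=\frac{c_2}{L^{3/2}},\qquad\delta=\theta e^{-L},\qquad\alpha=\min\Big(\frac\gamma{10},\frac\theta{\sqrt k}\Big). \tag{2.6}$$

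Four absolute constants are chosen in this order: $c_1$ small, $C_1$ large, $c_2$ small, $C_2$ large. A Gaussian is *accepted* for $(p,\beta)$ if (2.4) has norm at most $\delta^2$. We use three procedures.

*Correction.* Starting from a Gaussian $\pi$, take $\lceil C_2L^3\rceil$ gradient steps on $f_\pi$ with steplength $1/(C_1L)$.

*Short move.* A segment of data $(p(s),\beta(s))$, $0\le s\le1$, and a Gaussian $\tilde\pi(0)$ are given. Let $s_0$ be the largest power of $1/2$ not exceeding $\delta^3$. For $s=s_0,2s_0,4s_0,\dots,1$, compute $\tilde\pi(s)$, with mean $\tilde y(s)$, by a correction for the data at $s$. Start it with the covariance of $\tilde\pi(0)$. The starting mean is $\tilde y(0)$ if $s=s_0$, and $2\tilde y(s/2)-\tilde y(0)$ otherwise.

*Move.* A segment of data and an accepted Gaussian for its first endpoint are given. For $J=1,2,4,\dots$, cut the segment into $J$ equal pieces and traverse them by short moves. Abandon an attempt if a matrix $E$ becomes singular. Stop at the first attempt whose last Gaussian is accepted for the second endpoint.

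**Algorithm A:**

Set $g^0=H_0x^0$, $p^0=x^0+UU^Tx^0$ and $\beta_0=\omega\delta^2/(2\sqrt k)$. Let $\pi_0$ have mean $U^Tx^0$ and covariance $\beta_0^2(I+U^TU)^{-1}$. Let $t_1\ge0$ be the least integer with $\gamma\theta\beta_0(1+\alpha)^{t_1}\ge\|q-q^0\|$. Set $t:=0$.

(i) Compute $x^{t+1}$ from $p^t$ and $\pi_t$ by (2.3), and $g^{t+1}$ by (2.2). If $t>t_1$ and $\beta_t\le\varepsilon\delta$, return $x^{t+1}$.

(ii) Set $t:=t+1$. If $t\le t_1$, put $q^t=q^0$ and $\beta_t=(1+\alpha)\beta_{t-1}$. Otherwise put $q^t=q$ and $\beta_t=\beta_{t-1}/(1+\alpha)$. Compute $p^t$ by (2.2), with $q^t$ in place of $q$.

(iii) Obtain $\pi_t$ from $\pi_{t-1}$ by a move from $(p^{t-1},\beta_{t-1})$ to $(p^t,\beta_t)$. Go to (i).

The algorithm begins with a problem whose solution is $x^0$. It increases the smoothing until the difference between $q^0$ and $q$ is negligible, and then decreases it.

## 3. Convergence Results

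We first bound the cost of one move, and then sum over the iterations. The letter $C$ denotes absolute constants which do not depend on $c_2$ or $C_2$.

For the solution of $(P)$, put $a=p-x-Uy$. For the solutions belonging to $(p,\beta)$ and $(p',\beta')$, write $\Delta x=x'-x$ and so on, and define their *dissipation*

$$D=\Delta x^T\Delta a+k(\Delta\beta)^2.$$

Since $y=U^Tx$, we have

$$\Delta x^T\Delta a=\Delta x^T\Delta p-\|\Delta x\|^2-\|\Delta y\|^2. \tag{3.1}$$

**Lemma 3.1.** *Write the factors of two solutions as $B$ and $B'=BE$, where $E$ is symmetric with eigenvalues $\mu_j>0$. Then*

$$D\ge\sum_{j=1}^k(\beta\mu_j-\beta')^2/\mu_j\ge0. \tag{3.2}$$

*If $x^\circ\in\Omega$ and $a^\circ$ belongs to the normal cone of $\Omega$ at $x^\circ$, then*

$$(x-x^\circ)^T(a-a^\circ)\ge-k\beta^2. \tag{3.3}$$

*Proof.* Since $\Psi$ is convex with a 1-Lipschitz gradient,

$$\Psi(Z')\ge\Psi(Z)+(\Pi Z)^T(Z'-Z)+\tfrac12\|\Pi Z'-\Pi Z\|^2.$$

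Take any two triples $(p,y,B)$ and $(p',y',B')$, and use the same $\xi$ for both. Add the expansion of $\frac12\|Y'\|^2$ about $Y$ and take expectations. Jensen's inequality gives

$$F'\ge F+x^T\Delta p+(y-U^Tx)^T\Delta y+\langle MB,\Delta B\rangle+\tfrac12\big(\|\Delta x\|^2+\|\Delta y\|^2\big). \tag{3.4}$$

This also holds when a factor is zero, with $MB=0$ if $B=0$.

For two solutions, add (3.4) to the same inequality with the triples exchanged. By (2.5) and (3.1),

$$\Delta x^T\Delta a\ge\beta^2(\operatorname{tr}E-k)+\beta'^2(\operatorname{tr}E^{-1}-k).$$

Adding $k(\Delta\beta)^2$ gives (3.2).

For (3.3), use the second triple $p'=x^\circ+a^\circ+UU^Tx^\circ$, $y'=U^Tx^\circ$, $B'=0$. Then $x'=\Pi(x^\circ+a^\circ)=x^\circ$, and the same addition gives $\Delta x^T\Delta a\ge\langle MB,-B\rangle=-k\beta^2$. ∎

**Lemma 3.2.** *Suppose that the endpoints of a segment of data have dissipation $D$. Then the endpoints of a subsegment of relative length $s$ have dissipation at most $sD$. Moreover, any two solutions satisfy $\|\Delta y\|\le\|\Delta p\|+\sqrt k\,|\Delta\beta|$.*

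*Proof.* Consider the map $\Gamma:(p,2\sqrt k\beta)\mapsto(2x-p,2y)$. If two arguments are at distance $\ell$, then (3.1) gives

$$\|\Delta\Gamma\|^2=\ell^2-4D.$$

Since $D\ge0$, the last assertion follows. Now cut the segment into pieces with relative lengths $s_j>0$ and dissipations $D_j$. The triangle and Cauchy–Schwarz inequalities give

$$\ell^2-4D\le\Big(\sum_j\sqrt{s_j^2\ell^2-4D_j}\Big)^2\le\sum_j\frac{s_j^2\ell^2-4D_j}{s_j}.$$

So $\sum_jD_j/s_j\le D$, and every term is nonnegative. ∎

Call $\pi$ *balanced* for $(p,\beta)$ if $\frac12I\preceq\beta^{-2}B^TMB\preceq2I$.

**Lemma 3.3.** *Fix $(p,\beta)$.*

*(a) If $d(\pi,\pi')\le\rho$, then $0.9M\preceq M'\preceq1.1M$.*

*(b) If $\pi$ is balanced, then on the ball of radius $\rho$ about $(0,I)$ the Hessian of $f_\pi$ has its eigenvalues in $[1/(C_1L),\,C_1L]$.*

*Proof.* Rows $u_i=0$ play no role and are ignored. Note that $e^{-L}\|U\|^2\le e^{-10}$.

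(a) Rescale $Z_i$ to be standard normal under $\pi$. Under $\pi'$ its mean is within $\rho$ of $0$ and its standard deviation is within $\rho$ of $1$. On $[-2\sqrt L,2\sqrt L]$, the logarithm of the ratio of the two densities is $O(\rho L)$. For small $c_1$, the ratio therefore lies in $[0.9,1.1]$. Each law gives mass at most $2e^{-L}$ to the complement of this interval. Hence

$$|W_i'-W_i|\le0.1W_i+2e^{-L}.$$

Multiplying by $u_iu_i^T$ and summing proves (a).

(b) Let $\pi'$ have coordinates $(\eta,E)$ in the ball. Let $\chi_i$ be the indicator of $Z_i'\in\Omega_i$, and put

$$\tilde u_i=B^Tu_i,\qquad G(\xi)=\beta^{-2}\Big(B^TB+\sum_i\chi_i\tilde u_i\tilde u_i^T\Big).$$

By (a), $\frac13I\preceq\mathbb EG\preceq3I$. The map $\Pi$ is Lipschitz and each $Z_i'$ has a density, so we may differentiate under the expectation. The second derivative in a direction $(\dot\eta,\dot E)$, with $\dot E$ symmetric, is

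$$\mathcal Q=\mathbb E\big[(\dot\eta+\dot E\xi)^TG(\dot\eta+\dot E\xi)\big]+\operatorname{tr}(E^{-1}\dot EE^{-1}\dot E).$$

The last term lies between $\frac12\|\dot E\|_F^2$ and $2\|\dot E\|_F^2$.

The indicator $\chi_i$ depends only on the component $\xi_1$ of $\xi$ along $E\tilde u_i$. Splitting at $|\xi_1|=2\sqrt L$ gives $\mathbb E[\chi_i\xi_1^2]\le4LW_i'+3e^{-L}$. The other components of $\xi$ are independent of $\xi_1$. Therefore

$$\mathbb E\big[\chi_i(\tilde u_i^T\dot E\xi)^2\big]\le(4LW_i'+3e^{-L})\|\dot E\tilde u_i\|^2.$$

Summing over $i$, we get

$$\mathbb E\big[(\dot E\xi)^TG\dot E\xi\big]\le4L\operatorname{tr}\big(\dot E(\mathbb EG)\dot E\big)\le12L\|\dot E\|_F^2.$$

It follows that $\mathcal Q\le6\|\dot\eta\|^2+(24L+2)\|\dot E\|_F^2$. In the other direction, $\|\dot E\|_F^2\le2\mathcal Q$ and

$$\tfrac13\|\dot\eta\|^2\le\mathbb E[\dot\eta^TG\dot\eta]\le2\mathcal Q+24L\|\dot E\|_F^2.$$

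This proves (b). ∎

We shall need to change frames. If $\pi'$ and $\pi''$ have coordinates within $1/10$ of $(0,I)$ in some frame, then

$$d(\pi',\pi'')\le3\,\|(\eta''-\eta',\,E''-E')\|. \tag{3.5}$$

Indeed, the coordinates of $\pi''$ in the frame of $\pi'$ are $E'^{-1}(\eta''-\eta')$ and $X^{1/2}$, where $X=E'^{-1}E''^2E'^{-1}$. Moreover,

$$\|X^{1/2}-I\|_F\le\|X-I\|_F\le\frac{2.2}{0.81}\|E''-E'\|_F.$$

**Lemma 3.4.** *Let $\hat\pi$ be the solution of $(P)$.*

*(a) If $\pi$ is accepted, then $d(\hat\pi,\pi)\le\delta$ and $\|x-\hat x\|\le\|U\|\beta\delta$.*

*(b) If $d(\hat\pi,\pi)\le\rho/6$, then a correction started at $\pi$ returns an accepted Gaussian.*

*Proof.* (a) By (2.4), $\pi$ is balanced. On the sphere of radius $3C_1L\delta^2\le\rho$ about $(0,I)$, Lemma 3.3(b) gives $f_\pi>f_\pi(0,I)$. By convexity the minimizer lies inside this sphere. By (3.5), $d(\hat\pi,\pi)\le9C_1L\delta^2\le\delta$.

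In the frame of $\hat\pi$ we have $Y-\hat Y=\hat B(\eta+(E-I)\xi)$. Hence $\mathbb E\|Y-\hat Y\|\le\beta\delta$ by (2.5). Since $\Pi$ is nonexpansive, the bound on $x$ follows.

(b) By (2.5) and Lemma 3.3(a), $\pi$ is balanced. By (3.5), the minimizer of $f_\pi$ is within $\rho/2$ of $(0,I)$. So Lemma 3.3(b) applies on the ball of radius $\rho/2$ about the minimizer. Each gradient step stays in this ball and multiplies the distance to the minimizer by at most $1-(C_1L)^{-2}$.

For large $C_2$ the final distance is at most $\delta^3$. By (3.5), the output $\pi'$ satisfies $d(\pi',\hat\pi)\le3\delta^3$ and $d(\hat\pi,\pi')\le3\delta^3$. So $\pi'$ is balanced, and $\|\nabla f_{\pi'}(0,I)\|\le3C_1L\delta^3\le\delta^2$. ∎

The mean of the solution may travel far even when the dissipation is small. The next lemma shows that it then travels almost linearly.

**Lemma 3.5.** *Let the indices $0$ and $1$ denote the solutions at the endpoints of a segment of data, and let $c$ denote the solution at its midpoint. If $D\le4\theta^2\beta_c^2$ and $\sqrt k\,|\beta_1-\beta_0|\le2\theta\beta_c$, then*

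$$\|B_c^{-1}(y_0+y_1-2y_c)\|\le C\sqrt L\,\theta.$$

*Proof.* Choose $B_j=B_cE_j$ with $E_j$ symmetric positive definite, $j=0,1$. Let bars denote averages of the two endpoints, and put $N=\|\Delta x\|^2+\|\Delta y\|^2$.

Apply (3.4) from the averaged triple to each endpoint and take the mean. The linear terms cancel. Using $\|u\|^2+\|v\|^2\ge\frac12\|u-v\|^2$, we get

$$F(p_c,\bar y,B_c\bar E)\le\tfrac12(F_0+F_1)-N/8.$$

Now apply (3.4) from each endpoint to the solution $c$. With (2.5), this gives

$$F_c\ge\tfrac12(F_0+F_1)-\tfrac14\Delta x^T\Delta p+\tfrac12\sum_{j=0}^1\beta_j^2\operatorname{tr}(E_j^{-1}-I)+N/8.$$

Subtract, and use (3.1) and the concavity of $\ln\det$:

$$F(p_c,\bar y,B_c\bar E)-F_c-\beta_c^2\ln\det\bar E\le\frac D4+\frac12\sum_{j=0}^1\Big[\beta_c^2\ln\det E_j^{-1}-\beta_j^2\operatorname{tr}(E_j^{-1}-I)\Big].$$

For positive $u,v,\mu$ we have $u\ln\mu-v(\mu-1)\le(u-v)^2/v$. So each bracket is at most $k(\beta_c^2-\beta_j^2)^2/\beta_j^2\le C\theta^2\beta_c^2$.

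Thus, in the frame of the solution $c$, the value of $f$ at $(B_c^{-1}(\bar y-y_c),\bar E)$ exceeds its minimum by at most $C\theta^2$. If this point is at distance $\ell$ from $(0,I)$, then convexity and Lemma 3.3(b) give

$$\frac{\min(\ell,\rho)^2}{2C_1L}\le C\theta^2.$$

For small $c_2$ this excludes $\ell\ge\rho$. Hence $\ell\le C\sqrt L\,\theta$. ∎

**Lemma 3.6.** *Suppose that $\sqrt k\,|\beta'-\beta|\le\theta\beta'$ and $\|p'-p\|\le e^L\beta'$. A move from $(p,\beta)$ to $(p',\beta')$, started at an accepted Gaussian, ends within*

$$O\Big(L^4\Big(1+\frac D{\theta^2\beta'^2}\Big)\Big)$$

*rounds.*

*Proof.* An attempt costs $O(JL^4)$ rounds. So it suffices to show that an attempt succeeds when $J\ge D/(\theta\beta')^2$.

Consider one piece, with exact solutions $\pi(s)=(y(s),B(s))$, and suppose that $\tilde\pi(0)$ is accepted. By Lemma 3.2, any two points of the piece have dissipation at most $\theta^2\beta'^2$. Their values of $\beta$ have a ratio within $2\theta/\sqrt k$ of $1$. In (3.2) we therefore have $\mu_j\le2$ and $\|E-I\|_F\le C\theta$.

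Consequently the norms $\|B(s)^{-1}\cdot\|$ agree within a factor $2$ along the piece. By Lemma 3.4(a) and (3.5), the covariance of $\tilde\pi(0)$ has a coordinate $E$ with $\|E-I\|_F\le C\theta$ in the frame of each $\pi(s)$.

It remains to examine the starting means. For $s=s_0$, Lemma 3.2 and (2.5) give

$$\|B(s_0)^{-1}(\tilde y(0)-y(s_0))\|\le2\delta+Ce^{2L}\delta^3\le C\theta.$$

For a later $s$, assume that $\tilde\pi(s/2)$ is accepted. Lemma 3.5 on $[0,s]$ and Lemma 3.4(a) give

$$\|B(s)^{-1}(2\tilde y(s/2)-\tilde y(0)-y(s))\|\le C\sqrt L\,\theta+6\delta.$$

In both cases the starting Gaussian is within $C\sqrt L\,\theta$ of $\pi(s)$. This is at most $\rho/6$ for small $c_2$. By Lemma 3.4(b), $\tilde\pi(s)$ is accepted. Induction over $s$ and over the pieces completes the proof. ∎

**Theorem 3.7.** *Suppose that (2.1) holds, and let $x^0,\omega,\varepsilon,L$ be as in section 2. Then Algorithm A returns a point $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$ after*

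$$O\big(KL^5+\sqrt k\,L^{13/2}\big)$$

*rounds of width $k$.*

*Proof.* **The start.** For $\pi_0$ we have $z=x^0$ and $\|UB\|\le\beta_0$. Hence $\sigma_i\le\beta_0$ and $\sum_i\sigma_i^2\le k\beta_0^2$. By the choice of $\omega$,

$$1-W_i\le\sigma_i^2/\omega^2,\qquad|x_i^1-x_i^0|\le\mathbb E(|Z_i-x_i^0|-\omega)_+\le\sigma_i^2/\omega.$$

So $\|x^1-x^0\|\le\delta^2\beta_0/2$, and both parts of (2.4) have norm at most $\delta^2/2$. Thus $\pi_0$ is accepted.

**The outer iteration.** For the analysis only, let $S=H_0^{1/2}$ and define

$$w^0=Sx^0,\qquad w^{t+1}=\gamma\big(2Kw^t+S(2x^{t+1}-x^t)\big).$$

Then $g^t=Sw^t$. Put $\zeta^t=(x^t,w^t)$. Let $\hat\zeta^{t+1}$ be the point obtained from $\zeta^t$ when the exact solution of $(P)$ for $(p^t,\beta_t)$ is used in place of $\pi_t$. Let $a^t$ be the vector $a$ of that solution, and put $\hat\zeta^0=\zeta^0$. Define

$$\mathcal P=\gamma\begin{pmatrix}2KI&-S\\-S&2KI\end{pmatrix},\qquad Q=\begin{pmatrix}I+VV^T&S\\-S&I\end{pmatrix}.$$

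Then $\frac13I\preceq\mathcal P\preceq\frac32I$ and $\zeta^TQ\zeta\ge\|\zeta\|^2$. Substituting $p=x+UU^Tx+a$ into (2.2) gives

$$\mathcal P(\zeta^t-\hat\zeta^{t+1})=\gamma Q\hat\zeta^{t+1}+(a^t-\gamma q^t,\,0). \tag{3.6}$$

Write $\|\zeta\|_{\mathcal P}^2=\zeta^T\mathcal P\zeta$. If $\pi_t$ is accepted, Lemma 3.4(a) yields

$$\|\zeta^{t+1}-\hat\zeta^{t+1}\|_{\mathcal P}\le\sqrt3\,\|U\|\beta_t\delta\le\gamma\theta\beta_t. \tag{3.7}$$

Let $v_t=\|\hat\zeta^{t+1}-\hat\zeta^t\|_{\mathcal P}^2/\beta_t^2$. Since $w^1-w^0=2\gamma S(x^1-x^0)$, the estimate at the start and (3.7) give $v_0\le\theta^2$.

Let $t\ge1$, and suppose that $\pi_0,\dots,\pi_{t-1}$ are accepted. Let $D_t$ be the dissipation between $(p^{t-1},\beta_{t-1})$ and $(p^t,\beta_t)$. Subtract (3.6) at $t-1$ from (3.6) at $t$, and take the inner product with $\hat\zeta^{t+1}-\hat\zeta^t$. Since $2\langle u-v,v\rangle_{\mathcal P}\le\|u\|_{\mathcal P}^2-\|v\|_{\mathcal P}^2$, we get

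$$(1+\gamma)\beta_t^2v_t+2D_t\le\big(\|\zeta^t-\zeta^{t-1}\|_{\mathcal P}+\|q^t-q^{t-1}\|\big)^2+2k(\beta_t-\beta_{t-1})^2.$$

By (3.7) and the choice of $t_1$,

$$\|\zeta^t-\zeta^{t-1}\|_{\mathcal P}+\|q^t-q^{t-1}\|\le(\sqrt{v_{t-1}}+4\gamma\theta)\beta_{t-1}. \tag{3.8}$$

We have $(\sqrt v+4\gamma\theta)^2\le(1+\gamma/4)v+C\theta^2$ and $(1+\alpha)^2(1+\gamma/4)\le1+\gamma/2$. Also $\sqrt k\,|\beta_t-\beta_{t-1}|\le\theta\beta_t$. Therefore

$$(1+\gamma)v_t+2D_t/\beta_t^2\le(1+\gamma/2)v_{t-1}+C\theta^2. \tag{3.9}$$

By induction, $v_t\le CK\theta^2$. Then (3.8) gives $\|p^t-p^{t-1}\|\le C\sqrt K\,\theta\beta_t\le e^L\beta_t$. So Lemma 3.6 applies and $\pi_t$ is accepted, which continues the induction.

**The cost.** The last index is $T=O(L/\alpha)=O(KL+\sqrt k\,L^{5/2})$. Summing (3.9) gives

$$\sum_{t=1}^T D_t/\beta_t^2\le CT\theta^2.$$

By Lemma 3.6, the total number of rounds is $O(TL^4)$.

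**The accuracy.** Put $\zeta^*=(x^*,Sx^*)$ and $a^*=\gamma(q-Hx^*)$. The vector $a^*$ is normal to $\Omega$ at $x^*$, and

$$0=\gamma Q\zeta^*+(a^*-\gamma q,\,0).$$

Subtract this from (3.6) at $t=T$, and take the inner product with $\hat\zeta^{T+1}-\zeta^*$. Let $\ell$ be the norm of this vector. By (3.3), (3.7) and the bound on $v_T$,

$$\gamma\ell^2\le C\sqrt K\,\beta_T\ell+k\beta_T^2.$$

Hence $\ell\le C(K^{3/2}+\sqrt{kK})\beta_T\le C\theta\varepsilon$. Together with (3.7), this gives $\|x^{T+1}-x^*\|\le\varepsilon$ for small $c_2$. Finally, $x^{T+1}\in\Omega$ by (2.3). ∎

## 4. Modification of the Algorithm and Applications

We now remove the assumption that (2.1) is given. We use the following consequence of [16, Corollary 10.10]. Let $X$ be an $n\times n$ matrix with singular values $s_1\ge s_2\ge\cdots$, and let $2\le k\le n/2$. Let $\Xi$ be an $n\times2k$ standard Gaussian matrix, and let $P$ be the orthogonal projector onto the range of $(XX^T)^jX\Xi$. Then

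$$\mathbb E\|(I-P)X\|\le(4\sqrt n)^{1/(2j+1)}s_{k+1}. \tag{4.1}$$

**Algorithm Ā:**

(i) Divide $H$ and $q$ by $\lambda$, and put $\tilde H=H-I$. Compute $\Theta=\tilde H^j\Xi$ with $j=\lceil\ln n\rceil$. If $2k>n$, take $\Theta=I$ instead.

(ii) Factor the pseudoinverse $(\Theta^T\tilde H\Theta)^+=NN^T$, and put $V=\tilde H\Theta N$.

(iii) Run Algorithm A with this $V$ and with $20K$ in place of $K$.

Steps (i) and (ii) take $O(\ln(n+1))$ set-up rounds. Each of these uses up to $2k$ simultaneous products with $H$.

**Theorem 4.1.** *Suppose that $\lambda>0$, $K\ge1$ and an integer $k\ge2$ are given, with $H\succeq\lambda I$ and $\lambda_{k+1}\le(1+K^2)\lambda$. Let $x^0,\omega,\varepsilon$ be as in section 2, and put*

$$\bar L=\ln\Big(n+k+K+\frac{\lambda_1}\lambda+\frac{\omega+\|q-Hx^0\|/\lambda}{\min(\omega,\varepsilon)}\Big).$$

*With probability at least 9/10, Algorithm Ā returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$ after the set-up and*

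$$O\big((\sqrt k+K)\bar L^7\big)$$

*rounds of width at most $2k$. In particular, if $\operatorname{tr}(H-\lambda I)\le\tau\lambda$ for a given $\tau\ge1$, then $\tilde O(\tau^{1/4})$ rounds of width $O(\sqrt\tau)$ suffice.*

*Proof.* Let $X=\tilde H^{1/2}$, and let $P$ be the orthogonal projector onto the range of $X\Theta$. Then $VV^T=XPX$. So $H_0=X(I-P)X$ is positive semidefinite, and $\|H_0\|=\|(I-P)X\|^2$.

If $2k>n$, then $H_0=0$. Otherwise (4.1) gives $\mathbb E\|(I-P)X\|\le2K$. By Markov's inequality, $\|H_0\|\le(20K)^2$ with probability at least 9/10. Since $\|V\|_F^2\le n\lambda_1/\lambda$, we have $L=O(\bar L)$, and Theorem 3.7 applies.

The trace bound implies $\lambda_{k+1}\le(1+\tau/k)\lambda$. For the last assertion, take $k=\lceil\sqrt\tau\rceil+1$ and $K=\sqrt k$. ∎

We return to the class of [1], with no assumption on the rank.

**Corollary 4.2.** *Suppose that each $\Omega_i$ is $[0,\infty)$ or the real line, that $A\ne0$, and that (1.1) has a solution $x^*$ of norm at most a given $R>0$. Let $0<\varepsilon\le1$. With probability at least 9/10, a point $x\in\Omega$ with*

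$$r(x)-r(x^*)\le\varepsilon^2\|A\|_F^2R^2$$

*is found in $\tilde O(\varepsilon^{-1/2})$ rounds of width $O(1/\varepsilon)$, including the set-up. The omitted factor is polylogarithmic in $n$, $1/\varepsilon$ and $b_0=2+2\|b\|/(\|A\|_FR)$.*

*Proof.* Take $\lambda=\varepsilon^2\|A\|_F^2$, $H=A^TA+\lambda I$ and $q=A^Tb$. Then $\tau=\varepsilon^{-2}$. The solution $x_\lambda$ of (1.2) satisfies $r(x_\lambda)\le r(x^*)+\lambda R^2/2$. Comparison with the feasible point $0$ gives $\|Ax_\lambda-b\|\le\|b\|$.

Apply Theorem 4.1 with $x^0=(R,\dots,R)^T$, $\omega=R$ and accuracy $\varepsilon'=\varepsilon^2R/b_0$. Then

$$r(x)-r(x_\lambda)\le\|A\|\|b\|\varepsilon'+\tfrac12\|A\|^2\varepsilon'^2\le\lambda R^2/2.\qquad∎$$

In [1, (4.9)], the optimality conditions of a linear program are written as a problem of this form. Its optimal value is zero when the program is solvable. If $A$ is the matrix of that formulation, Corollary 4.2 brings the primal residual, the dual residual and the duality gap below $\sqrt2\,\varepsilon\|A\|_FR$ in $\tilde O(\varepsilon^{-1/2})$ rounds. In the same terms, the accelerated gradient bound is $O(\varepsilon^{-1})$.

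The last application uses two-sided bounds.

**Corollary 4.3.** *Let the columns $A_1,\dots,A_n$ of $A$ have norm at most $1$, let $0<\varepsilon\le1\le R$, and put*

$$\ell(w)=\frac1n\sum_{i=1}^n(1-A_i^Tw)_+.$$

*With probability at least 9/10, a vector $w$, not required to have norm at most $R$, with*

$$\ell(w)\le\min_{\|w'\|\le R}\ell(w')+2\varepsilon$$

*is found in $\tilde O(\sqrt{R/\varepsilon})$ rounds of width $O(R/\varepsilon)$, including the set-up. The omitted factor is polylogarithmic in $n$ and $R/\varepsilon$.*

*Proof.* Put $\nu=\varepsilon/R^2$ and consider

$$\min_w\ \max_{x\in[0,1]^n}\ \frac1n\sum_{i=1}^n\Big[x_i(1-A_i^Tw)-\frac\varepsilon2x_i^2\Big]+\frac\nu2\|w\|^2.$$

The maximum of the first term lies between $\ell(w)-\varepsilon/2$ and $\ell(w)$. So the minimizer $w^*$ satisfies $\ell(w^*)\le\ell(w')+\varepsilon$ whenever $\|w'\|\le R$.

By the minimax theorem, $w^*=Ax^*/(\nu n)$, where $x^*$ solves (1.2) on $[0,1]^n$ with

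$$H=\frac{A^TA}{\nu n^2}+\frac\varepsilon nI,\qquad q=\frac1n(1,\dots,1)^T.$$

Here we may take $\lambda=\varepsilon/n$ and $\tau=R^2/\varepsilon^2$. Apply Theorem 4.1 from the centre of the cube, with $\omega=1/2$ and accuracy $\nu\varepsilon$. Put $w=Ax/(\nu n)$. Then $\|w-w^*\|\le\varepsilon$, and $\ell$ is 1-Lipschitz. ∎

For this problem, acceleration applied to a smoothed loss takes $O(R/\varepsilon)$ gradient steps. The method of [13], applied to a logistic smoothing, takes $\tilde O((R/\varepsilon)^{2/3})$ linear system solves.

No matching lower bound for (1.3) is proved here. Since $h\le n$, a bound $\tilde O(h^{1/2-c})$ with $c>0$ would improve on $\sqrt n$ for every strictly convex problem (1.2). The powers of $L$ have not been optimized, and no numerical tests are reported.
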